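\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Calibrating Noise to Disagreement: A Differentially Private Push-Sum Protocol for Any Dimension and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that learn together often produce updates that are large but close to one another. Noise proportional to their disagreement is then far smaller than noise proportional to a clipping norm. However, it does not hide an arbitrary change in one node's data, and it enlarges the disagreement of the next round. We remove both defects. Take any adaptive algorithm that averages $N$ local updates and adds Gaussian noise of scale $\sigma_t$ in step $t$. Suppose that on every history the updates lie within a known distance $D_t$ of their mean, and let $M=\sum_tD_t^2/\sigma_t^2$. We give a public-coin push-sum protocol that, up to total variation $\beta$, leaves all nodes with one and the same sample of the algorithm's trajectory. Its whole transcript satisfies $\rho$-zero-concentrated differential privacy against arbitrary replacement of a node's data, with $\rho=O((1+M)\log^2(N(2+M)/\beta)/N)$. Given $M$, neither privacy nor communication depends on the dimension, the number of steps, or the size of the updates. The order $M/N$ is necessary when $M$ lies between a constant and $N$. The protocol requires nodes to evaluate their updates on hypothetical histories, and it is not computationally efficient. For a single averaging step, a purely private variant runs in polynomial time and loses only logarithms and an arbitrarily small power of the dimension in the noise. As an application, we obtain stationarity bounds for smooth non-convex problems in which a bound on heterogeneity replaces the bound on the gradients.
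\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ush-sum} \cite{KDG,NO} lets the nodes of a directed, time-varying network average their updates, and many decentralized algorithms are built on it. Zhou, Xue and Chen \cite{ZXC} proposed placing differential privacy inside this protocol, so that every algorithm using it inherits a guarantee. Their DPPS protocol scales the noise to an upper estimate of the largest distance between the vectors held by different nodes. This distance can be arbitrarily smaller than the vectors themselves.

Their results do not settle whether such noise can protect a node's data over a complete run. The guarantee in \cite{ZXC} covers one round, and it compares queries addressed to different nodes rather than different datasets. Moreover, noise added in one round increases the distance in the next, an effect that they call sensitivity explosion. They control it by synchronizing the network and by sharing fewer coordinates. Their convergence theorem assumes that the sensitivity stays bounded, and it uses a per-round privacy parameter that grows at least linearly with the horizon. Two obstacles stand between their proposal and the standard notion of privacy.

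The first obstacle is the dimension. The usual way to exploit concentrated data is to locate a center privately and clip around it \cite{Levy,HLY,KBY}. The number of participants must then grow with the dimension $d$. This is unavoidable for a publicly computable estimate under concentrated or local privacy \cite{HLY,KBY}. In the local model one needs $N\varepsilon^2\gtrsim d$, even if all inputs coincide. A trusted curator can escape this requirement under approximate privacy \cite{Friendly}, but a decentralized network has no curator, and its models usually have far more parameters than it has nodes.

The second obstacle is repetition. Nodes that finish a step with different estimates carry the difference into the next step. Exact agreement prevents this, but agreement by majority vote biases the result, and an arbitrary downstream algorithm may amplify the bias. In addition, a vote consumes privacy however small the step is, so voting in every step limits the number of steps.

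We overcome both obstacles with a protocol called \textbf{P}rivate \textbf{E}mulation by \textbf{P}ush-\textbf{S}um (\textit{PEPS}). The nodes never transmit their updates. Public coins define an infinite collection of candidate pieces of the trajectory. Each node shortlists a few candidates using its own data and casts noisy votes on their short labels. The votes are affine in the log-likelihood, so the law of the winner can be computed exactly. This law differs from the target by a factor that depends on the disagreement, and a private rejection step removes that factor. Our contributions are as follows.

\begin{itemize}
\item \emph{A general emulation theorem.} Under a known disagreement bound, and with unrestricted local computation, PEPS emulates every algorithm of the form \eqref{ideal} at privacy cost $(1+M)/N$ times a squared logarithm (Theorems~\ref{t:priv} and~\ref{t:emul}). Privacy holds against all other nodes together, even when the bound is false. With probability $1-\beta$ the nodes agree exactly, so the sensitivity cannot explode. Column-stochastic weights suffice.
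\item \emph{An efficient single step.} With $N\varepsilon^2\gtrsim\log^3(N/\beta)$, one push-sum call gives all nodes the same Gaussian estimate of their mean under pure $\varepsilon$-privacy. For fixed $\delta>0$ it takes polynomial time, and its noise per coordinate is $\widetilde O(d^{2\delta}D/(\varepsilon\sqrt N))$ for a known disagreement bound $D$ (Theorem~\ref{t:fast}). We know of no earlier local protocol with error proportional to $D$ and a number of nodes independent of $d$.
\item \emph{Limits.} The cost $M/N$ cannot be improved in general when $1024<M\le N$. When $d\ge4Nρ$, decoding with one's own data is necessary for error proportional to the disagreement (Theorem~\ref{t:low}).
\item \emph{Non-convex optimization.} Using PEPS, we obtain node-level private stationarity bounds for smooth objectives with bounded heterogeneity. They need no bound on the gradients, and they vanish with the heterogeneity for a fixed, sufficiently large network and a fixed budget (Theorem~\ref{t:opt}).
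\end{itemize}

Several ingredients come from earlier work. Decoding a private public message with one's own data is the billboard model \cite{Hsu,ABSSU}. Side information has been used to save communication in non-private averaging \cite{Davies,WZ}. Ghazi, Kumar and Manurangsi \cite{GKM} combine correlated sampling with private selection; in the local model their number of users grows with the description length of the output. Hot PATE \cite{Hot} also uses coordinated votes, with a trusted aggregator, and its guarantee preserves probabilities up to constant factors. Our candidates come from the Poisson functional representation \cite{LE,LA}. Cutting a process into pieces of small divergence follows interactive compression \cite{BBCR}, and rejection by a Poisson number of tests follows exact simulation of diffusions \cite{BR}. The steps that we add are the affine vote of Lemma~\ref{l:vote} and the private correction of Lemma~\ref{l:corr}.

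Section II fixes the model, Section III constructs the protocol, Section IV gives the guarantees, and Section V concludes. Two proofs are deferred to the appendices.

\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$N,d,T$&number of nodes, dimension, number of steps\\
$D_t,\sigma_t$&disagreement bound and noise scale in step $t$\\
$M$&load, $\sum_tD_t^2/\sigma_t^2$\\
$\beta$&failure probability, in $(0,1/2)$\\
$\ell,\ \ell_0$&$\ln(N(2+M)/\beta)$ and $\ln(2N/\beta)$\\
$\varphi$&standard Gaussian density\\
$\|\cdot\|$&Euclidean norm\\
$C,c$&positive absolute constants, varying between uses\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Network Settings}
The nodes $[N]=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed sequence of directed graphs. We assume the following throughout.

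\begin{assumption}\label{a:net}
Every graph contains all self-loops, and the union of any $B$ consecutive graphs is strongly connected. Each node knows $N$, $B$ and its current out-degree.
\end{assumption}

In a \emph{call}, each node $i$ releases a vector $m_i$, and the network runs ordinary push-sum on the releases.

\begin{lemma}[Push-sum, {\cite[Lemma 1]{NO}}]\label{l:ps}
There are $C_G\ge1$ and $\lambda\in(0,1)$, depending only on $N$ and $B$, such that after $k$ iterations every node's estimate differs from $\frac1N\sum_im_i$ by at most $C_G\lambda^k\max_i\|m_i\|_\infty$ in each coordinate.
\end{lemma}

\subsection{Security Model}
The nodes have public coins and independent private coins, and they share no secrets. The \emph{transcript} consists of the public coins and all messages. The \emph{view against node $i$} is the transcript together with the inputs and coins of all other nodes.

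\begin{definition}[Node-level privacy]\label{d:dp}
Consider the two laws of the view against node $i$ under input profiles that differ, arbitrarily, in the input of node $i$. A protocol is $\rho$-zCDP if their R\'enyi divergence of every order $\alpha>1$ is at most $\alpha\rho$, for all $i$ and all such profiles. It is $\varepsilon$-DP if their likelihood ratio is always at most $e^\varepsilon$.
\end{definition}

Under $\rho$-zCDP the Kullback--Leibler divergence is at most $\rho$. Also, $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP, and zCDP parameters add under composition \cite{BS}. The outputs of all nodes other than $i$ are functions of the view against $i$, so publishing them does not weaken the guarantee for $i$.

\subsection{Downstream Algorithms}
The input of node $i$ is a sequence of measurable \emph{rules} $f_i^{(t)}:(\R^d)^{t+1}\to\R^d$, $0\le t<T$. A rule maps a history of shared states to the node's next perturbation. The node's data, local parameters and sampling decisions are all part of its rules.

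\begin{definition}[Ideal process]
For public $\sigma_t>0$, let $s^{(0)}=0$ and
\begin{equation}\label{ideal}
s^{(t+1)}=s^{(t)}+\frac1N\sum_{i=1}^Nf_i^{(t)}(s^{(0)},\dots,s^{(t)})+\sigma_tg^{(t)},
\end{equation}
where the $g^{(t)}$ are independent standard Gaussian vectors.
\end{definition}

This is perturbed push-sum with Gaussian noise and perfect synchronization after every step.

\begin{assumption}[Bounded disagreement]\label{a:dis}
There are public $D_t\ge0$ such that $\|f_i^{(t)}(h)-\frac1N\sum_jf_j^{(t)}(h)\|\le D_t$ for all $i$, $t$ and histories $h$.
\end{assumption}

A bound $D_t$ on pairwise $L_1$ distances, the metric of \cite{ZXC}, implies this condition. We call $M=\sum_tD_t^2/\sigma_t^2$ the \emph{load}. To interpret it, let each node release its perturbation with noise of variance $N\sigma_t^2$. If a change of data could move the perturbation by only $2D_t$, the total zCDP cost would be $2M/N$. Under Definition~\ref{d:dp} the cost of this scheme is infinite. Our aim is to attain nearly $2M/N$ nonetheless.

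\subsection{Optimization Problem}
As in \cite{ZXC}, the model has shared parameters $s\in\R^d$ and local parameters $l=(l_1,\dots,l_N)$.

\begin{problem}
For differentiable $F_i$ and $F(s,l)=\frac1N\sum_iF_i(s,l_i)$, find a common $s$ and local $l_i$ with a small value of
\[
\Phi(s,l)=\|\nabla_sF(s,l)\|^2+\frac1N\sum_i\|\nabla_lF_i(s,l_i)\|^2.
\]
\end{problem}

\begin{assumption}\label{a:opt}
There is a matrix $0\preceq H\preceq LI$, and the positive numbers $\Delta,L,\zeta,\tr H$ are public, such that for all $s,v,l,i$:
\begin{itemize}
\item[(a)] $F(0,0)-\inf F\le\Delta$;
\item[(b)] $\nabla_lF_i(s,\cdot)$ is $L$-Lipschitz;
\item[(c)] $F(s+v,l)\le F(s,l)+\langle\nabla_sF(s,l),v\rangle+\frac12v^\top Hv$;
\item[(d)] $\|\nabla_sF_i(s,l_i)-\nabla_sF(s,l)\|\le\zeta$.
\end{itemize}
\end{assumption}

Ordinary smoothness gives (c) with $H=LI$.

\section{Methodology}
\subsection{Private Voting}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

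\begin{definition}[Race]\label{d:race}
Let $\mathcal P$ be a family of positive densities on $\R^n$. A race with gain $P\ge1$ is a random countable set of candidates $c$, with marks $z_c\in\R^n$ and scores
\[
S_p(c)=o_c+P\ln p(z_c),\qquad p\in\mathcal P,
\]
where $o_c$ does not depend on $p$. For each fixed $p$, the candidates can almost surely be listed as $c_1,c_2,\dots$ by decreasing score, and:
\begin{itemize}
\item[(a)] the gaps $(S_p(c_1)-S_p(c_k))_k$ have the law of $(\ln(\Gamma_k/\Gamma_1))_k$;
\item[(b)] given all the gaps, each $z_{c_k}$ has density $p$.
\end{itemize}
\end{definition}

By (a), the number of candidates with gap at most $a$ is geometric on $\{1,2,\dots\}$ with mean $e^a$.

The \emph{Poisson race} \cite{LE} takes the points $(z,t)$ of a unit-intensity Poisson process on $\R^n\times(0,\infty)$, with $o=-\ln t$ and $P=1$. The map $(z,t)\mapsto(z,t/p(z))$ produces a Poisson process of intensity $p(z)\,dz\,dt$. Hence this is a race for all positive densities.

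\begin{algorithm}
\caption{Private vote}\label{alg:vote}
\textbf{Input}: A public race, a set $U\subseteq[N]$ of voters, and an integer $Q$. Each candidate has an independent, public, uniform label $b(c)\in[Q]$. Node $i$ holds $p_i\in\mathcal P$, and $S_i=S_{p_i}$.
\begin{algorithmic}[1]
\STATE Node $i$ forms its list $\mathcal C_i=\{c:S_i(c)\ge\max S_i-1\}$.
\STATE It forms the signal $v_i\in\R^Q$ by adding $1+S_i(c)-\max S_i$ to coordinate $b(c)$ for each $c\in\mathcal C_i$.
\STATE Each voter releases $v_i+n_i$, where $n_i$ is fresh noise with a density.
\STATE Let $y$ be the voters' average release, and $b^*=\arg\max_by[b]$.
\STATE Node $i$ returns the mark of the unique member of $\mathcal C_i$ with label $b^*$, or $0$ if there is no unique such member.
\end{algorithmic}
\end{algorithm}

The noise in Algorithm~\ref{alg:vote} may change which candidate wins. The next lemma shows that it does not change the law of the winning mark. Write $\bar n$ for the voters' average noise.

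\begin{lemma}[Exact selection]\label{l:vote}
Let $q\in\mathcal P$ be such that $\frac1{|U|}\sum_{i\in U}\ln p_i-\ln q$ is constant. Suppose that for every $i\in[N]$ the set $\{z:P|\ln(p_i(z)/q(z))|>1/10\}$ has probability at most $\nu$ under both $p_i$ and $q$. Then there are a random vector $z^*$ with density $q$ and a geometric variable $G$ with mean $e^2$ such that, except with probability
\[
2e^3N\nu+e^4/Q+\Pr[\|\bar n\|_\infty\ge1/5],
\]
every node returns $z^*$ and has $\|v_i\|^2\le\|v_i\|_1\le G$.
\end{lemma}

\begin{proof}
Put $S=S_q$, $g(c)=\max S-S(c)$, $\mathcal C=\{c:g(c)\le2\}$ and $G=|\mathcal C|$. Let $c^*$ maximize $\bar n[b(c)]-g(c)$ among the candidates with $g(c)\le4/5$. The rank of $c^*$ under $S$ is determined by the gaps, the labels and the noise. The labels, listed by rank, and the noise are independent of the race. By Definition~\ref{d:race}(b), $z^*=z_{c^*}$ has density $q$.

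We exclude three events. The first is that $|S_i(c)-S(c)|>1/10$ for some $i$ and some $c$ whose gap under $S$ or under $S_i$ is at most $3$. By Definition~\ref{d:race}, the expected number of such pairs is at most $2e^3N\nu$. The second is that two members of $\mathcal C$ share a label, which has probability at most $\E G^2/(2Q)\le e^4/Q$. The third is $\|\bar n\|_\infty\ge1/5$.

Outside these events $|\max S_i-\max S|\le1/10$, so
\begin{equation}\label{gap}
|(\max S_i-S_i(c))-g(c)|\le1/5\quad(c\in\mathcal C\cup\mathcal C_i).
\end{equation}
Thus $\mathcal C_i\subseteq\mathcal C$. The signal $v_i$ therefore has at most $G$ nonzero entries, all in $[0,1]$, which proves the norm bounds.

By \eqref{gap}, a candidate with $g(c)\le4/5$ is on every list. The voters' average of $S_i$ differs from $S$ by a constant, so the average vote of this candidate is exactly $a-g(c)$, with $a$ independent of $c$. Applying \eqref{gap} to the top candidate gives $a\ge4/5$. Every candidate with $g(c)>4/5$ receives at most $2/5$ from each voter.

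Consequently the label of the top candidate has $y>3/5$, whereas a label that belongs to no candidate with $g(c)\le4/5$ has $y<3/5$. It follows that $b^*=b(c^*)$. On every list, $c^*$ is the unique member with this label.
\end{proof}

\subsection{Segments}
We now cut the ideal process into pieces to which Lemma~\ref{l:vote} applies. Fix $\kappa\in(0,1/10]$. Split step $t$ into $n_t=\max\{1,\lceil2D_t^2/(\sigma_t\kappa)^2\rceil\}$ substeps. In each of them, give node $i$ the \emph{drift}
\[
f_i^{(t)}(s^{(0)},\dots,s^{(t)})/(\sigma_t\sqrt{n_t}).
\]
An ideal substep produces the average drift plus a standard Gaussian vector. Adding $\sigma_t/\sqrt{n_t}$ times the sum of these $n_t$ vectors to $s^{(t)}$ gives exactly \eqref{ideal}.

Each substep has load $D_t^2/(\sigma_t^2n_t)\le\kappa^2/2$, and these loads sum to $M$. Group consecutive substeps greedily into \emph{segments} of load at most $\kappa^2$. Every segment but the last has load above $\kappa^2/2$, so there are at most $1+2M/\kappa^2$ segments. A segment may contain any number of steps.

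Fix a segment and the outcomes of the earlier ones. Let $z\in\R^n$ concatenate the vectors produced in this segment, and let $a_i(z)\in\R^n$ concatenate the drifts of node $i$ along $z$. Each block of $a_i(z)$ depends only on earlier blocks of $z$. Put $\bar a=\frac1N\sum_ia_i$ and $u_i=a_i-\bar a$. The ideal density of the segment, and the density that node $i$ can evaluate, are
\[
p(z)=\varphi(z-\bar a(z)),\qquad p_i(z)=\varphi(z-a_i(z)).
\]
Under Assumption~\ref{a:dis}, $\|u_i(z)\|\le\kappa$ for all $z$. Define
\begin{equation}\label{tilt}
V(z)=\frac1{2N}\sum_i\|u_i(z)\|^2,\qquad q=\frac{pe^{-V}}Z,
\end{equation}
where $Z$ normalizes $q$.

\begin{lemma}[Law of the proposal]\label{l:seg}
Under Assumption~\ref{a:dis}, the hypotheses of Lemma~\ref{l:vote} hold for this $q$, with $U=[N]$, $P=1$ and $\nu=4e^{-1/(800\kappa^2)}$.
\end{lemma}

\begin{proof}
Let $X_i=\langle z-\bar a,u_i\rangle$ and $X_i'=\langle z-a_i,u_i\rangle$. Then
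\[
\ln(p_i/p)=X_i-\tfrac12\|u_i\|^2=X_i'+\tfrac12\|u_i\|^2.
\]
Since $\sum_iu_i=0$, we get $\frac1N\sum_i\ln p_i=\ln p-V=\ln q+\ln Z$. Both $V$ and $-\ln Z$ lie in $[0,\kappa^2/2]$. Hence $q\le2p$ and
\[
|\ln(p_i/q)|\le\min\{|X_i|,|X_i'|\}+\kappa^2.
\]
Under $p$, the blocks of $z-\bar a$ are independent standard Gaussians and $u_i$ is predictable. So $\E e^{\theta X_i}\le e^{\theta^2\kappa^2/2}$ for all real $\theta$, and $|X_i|>1/20$ has probability at most $2e^{-1/(800\kappa^2)}$. The same holds for $X_i'$ under $p_i$. As $\kappa^2\le1/20$, the claim follows.
\end{proof}

\subsection{Disagreement Correction}
The vote samples from $q$, which favors paths along which the nodes agree. To recover $p$, we must accept $z$ with probability proportional to $e^{V(z)}$. No node knows $V(z)$, and the vectors $a_i(z)$ are unbounded. The following \emph{test} uses only bounded signals.

The public coins supply independent $\xi\sim\mathcal N(0,I_n)$, a uniform $w\in[0,1]$, and an integer $K\ge1$ with $\Pr[K=k]=6/(\pi k)^2$. Node $i$ computes $\theta_i=K\langle\xi,a_i(z)\rangle$. It releases the signal
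\[
(\cos\theta_i,\sin\theta_i,\cos\theta_i,\sin\theta_i)
\]
with added noise $\mathcal N(0,N\kappa^2I_4)$. Let $(y,y')\in\R^2\times\R^2$ be the average release, and let $W=(-1)^K\langle y,y'\rangle$. The test \emph{vetoes} if $w\le1/2-W/4$.

The \emph{correction} draws a public Poisson number $J$ with mean $2\pi^2/3$ and runs $J$ independent tests in one call. It accepts $z$ if none of them vetoes.

\begin{lemma}[Correction]\label{l:corr}
Under Assumption~\ref{a:dis}, if all nodes hold $z$, the acceptance probability differs from $\exp(V(z)-5\pi^2/12)$ by at most $Ce^{-c/\kappa^2}$.
\end{lemma}

\begin{proof}
Let $h(x)=\E[(-1)^K\cos Kx]$. On $[-\pi,\pi]$ we have the Fourier series $x^2=\pi^2/3+4\sum_{k\ge1}(-1)^kk^{-2}\cos kx$, so
\begin{equation}\label{fourier}
h(x)=\frac{3x^2}{2\pi^2}-\frac12\qquad(|x|\le\pi).
\end{equation}
By periodicity, the two sides differ by at most $x^2$ elsewhere. The noises in $y$ and $y'$ are independent and centered. Therefore
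\[
\E W=\frac1{N^2}\sum_{i,j}\E\,h(x_{ij}),\qquad x_{ij}=\langle\xi,u_i-u_j\rangle.
\]
Each $x_{ij}$ is a centered Gaussian with variance at most $4\kappa^2$, so $\E[x_{ij}^2;|x_{ij}|>\pi]\le Ce^{-c/\kappa^2}$. The average of these variances is $4V(z)$. By \eqref{fourier},
\[
\E W=6V(z)/\pi^2-1/2+O(e^{-c/\kappa^2}).
\]
The veto probability is the mean of $1/2-W/4$ clipped to $[0,1]$. Clipping matters only if $|W|>2$, which requires a coordinate of the average noise to exceed $1/5$ in absolute value. That event has probability at most $Ce^{-c/\kappa^2}$, and $\E W^2\le C$. By the Cauchy--Schwarz inequality, the veto probability is
\[
r=5/8-3V(z)/(2\pi^2)+O(e^{-c/\kappa^2}).
\]
The acceptance probability is $\E(1-r)^J=e^{-2\pi^2r/3}$.
\end{proof}

\subsection{PEPS Protocol}
For a sufficiently large absolute constant $C_0\ge100$, set
\begin{equation}\label{par}
\begin{aligned}
\Lambda&=\lceil C_0\ell\rceil,&\kappa&=\Lambda^{-1/2},\\
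A&=\lceil250\Lambda(1+M)\rceil,&Q&=\lceil1000A/\beta\rceil.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:peps} makes $A$ attempts, with fresh public coins for each attempt and segment. Every released coordinate carries independent $\mathcal N(0,N\kappa^2)$ noise. Each node also enforces a \emph{cap}: it replaces a signal by zero if the sum of the squared norms of its signals would otherwise exceed $30A$. A node that has finished sends zero signals.

\begin{algorithm}
\caption{Private Emulation by Push-Sum}\label{alg:peps}
\textbf{Input}: Public $D_t,\sigma_t,\beta$. Node $i$ holds its rules.\\
\textbf{Output}: At each node, the trajectory determined by its accepted segments, or $0$ if some segment is missing.
\begin{algorithmic}[1]
\FOR{$A$ attempts}
\FOR{each node $i\in[N]$ in parallel}
\STATE Form $p_i$ for the next segment, given those accepted so far.
\STATE Obtain $z$ from Algorithm~\ref{alg:vote}, using a Poisson race and $U=[N]$.
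\STATE Run the correction, and accept $z$ if no test vetoes.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Lines 4 and 5, each node uses its push-sum estimate in place of the exact average. Forming $p_i$ requires the node to evaluate its rules on hypothetical histories, so its data must be available in advance. We claim no bound on the time needed to find its list.

\section{Theoretical Guarantees}
\subsection{Security Guarantee}
\begin{theorem}\label{t:priv}
For arbitrary rules, whether or not Assumption~\ref{a:dis} holds, PEPS is $\rho$-zCDP with
\[
\rho=\frac{60A\Lambda}N\le\frac{C(1+M)\ell^2}N.
\]
\end{theorem}

\begin{proof}
The cap is a privacy filter in the sense of \cite{FZ}; we give the short direct argument. Fix the public coins and the inputs and coins of all nodes except $i$. The view is then a function of the releases of node $i$.

Under two inputs, the $r$-th release is Gaussian with covariance $N\kappa^2I$ and mean $v_r$ or $v_r'$. These means are functions of the earlier releases. Along every sequence of releases, the cap gives
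\[
Y:=\sum_r\frac{\|v_r-v_r'\|^2}{N\kappa^2}\le\frac{120A}{N\kappa^2}=2\rho.
\]
Under the second input, with noises $n_r$, the log-likelihood ratio is $X-Y/2$, where $X=\sum_r\langle v_r-v_r',n_r\rangle/(N\kappa^2)$. Successive conditioning gives $\E e^{\alpha X-\alpha^2Y/2}=1$. Hence $\E e^{\alpha(X-Y/2)}\le e^{\alpha(\alpha-1)\rho}$ for every $\alpha>1$.
\end{proof}

\subsection{Consensus Guarantee}
Together with Theorem~\ref{t:priv}, the following is our main result.

\begin{theorem}\label{t:emul}
Suppose that Assumptions~\ref{a:net} and~\ref{a:dis} hold. Then PEPS can be coupled with the ideal process so that, with probability at least $1-\beta$, every node outputs the ideal trajectory $(s^{(0)},\dots,s^{(T)})$.

The protocol makes $O(\ell(1+M))$ calls on vectors of expected length $O(\ell(1+M)/\beta)$. Each call needs $O((\ell+\ln C_G)/(1-\lambda))$ push-sum iterations.
\end{theorem}

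\begin{proof}
\emph{Step 1: exact averages and no cap.} Define an ideal attempt to draw $z$ from $q$ and accept it with probability $\exp(V(z)-5\pi^2/12)\in[1/62,1]$. By \eqref{tilt}, an accepted segment has density $p$ given the earlier segments. An unlimited sequence of ideal attempts therefore produces the ideal trajectory. There are at most $1+2M\Lambda\le A/125$ segments. By a Chernoff bound, $A$ attempts suffice except with probability $e^{-cA}$.

Suppose that the nodes agree with the ideal run before some attempt. The average noise has variance $\kappa^2=1/\Lambda$ per coordinate. Lemmas~\ref{l:vote}--\ref{l:corr} couple the real attempt with an ideal one, with conditional failure probability at most
\[
\eta=e^4/Q+C(N+Q)e^{-c\Lambda}.
\]
On success, all nodes obtain the ideal $z$ and the ideal verdict, and the signals of each node have total squared norm at most $G+2J$. After a failure, let the ideal run continue independently. The probability of any failure is at most $A\eta$.

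\emph{Step 2: the cap.} Given the past, $G+2J$ has the same law in every coupled attempt. Extend these variables to $A$ independent copies. They have mean $e^2+4\pi^2/3<21$ and a finite exponential moment. Their sum therefore exceeds $30A$ with probability at most $e^{-cA}$. Outside this event and the failures of Step 1, the cap changes nothing.

\emph{Step 3: push-sum errors.} Consider the capped run with exact averages. Except with probability $CNAQe^{-\Lambda/2}$, all released coordinates are bounded by $Y_0=\sqrt{30A}+\sqrt N$. We ask when an error of at most $\omega\le1$ per coordinate could change a decision.

In a vote, the difference of two coordinates of $y$ has conditional density at most $1/\kappa$. So some two coordinates are within $2\omega$ of each other with probability at most $2Q^2\omega/\kappa$. In a test, the error moves $W$ by at most $6Y_0\omega$. It can change the verdict only if $w$ falls in an interval of length $3Y_0\omega$. The expected number of tests is below $7A$.

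Thus, outside an event of probability $A\omega(2Q^2/\kappa+21Y_0)$, no decision is sensitive to such errors. By induction over the calls, the run with push-sum estimates then makes the same releases and decisions. Some $\omega=e^{-O(\ell)}$ makes this probability at most $\beta/4$. Lemma~\ref{l:ps} gives the stated number of iterations.

Finally, $Ae^4/Q\le\beta/18$. The remaining terms sum to at most $CNAQe^{-c\Lambda}\le CC_0^2e^{(6-cC_0)\ell}$. This is below $\beta/4$ when $C_0$ is large.
\end{proof}

\begin{remark}\label{r:M}
Let $\rho\le1$ and $N\rho\ge C\ell_0^2$. Then Theorem~\ref{t:priv} permits the load $M=cN\rho/\ell_0^2$, because $1\le M\le N$ gives $\ell\le2\ell_0$. In particular, take $T=1$ and inputs $x_i\in\R^d$ within $D$ of their mean $\bar x$. With probability $1-\beta$, all nodes obtain the same sample of $\mathcal N(\bar x,\sigma^2I)$, where $\sigma=O(D\ell_0/\sqrt{N\rho})$. There is no condition on $d$ or on $\|\bar x\|$.
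\end{remark}

For one step, the correction is unnecessary and the lists can be computed efficiently. We count real arithmetic and random access to the public coins at unit cost.

\begin{theorem}\label{t:fast}
Let $\varepsilon,\delta\in(0,1]$ and $D>0$, and suppose that $N\varepsilon^2\ge C\ell_0^3$. There is an $\varepsilon$-DP protocol for arbitrary inputs $x_i\in\R^d$ that makes one call, on vectors of length $O(N^2/\beta)$, with the following properties.
\begin{itemize}
\item[(a)] If $\|x_i-\bar x\|\le D$ for all $i$, then with probability at least $1-\beta$ all nodes output one random vector with law $\mathcal N(\bar x,\sigma^2I)$. Here $\sigma$ is public and
\[
\sigma\le\frac{C\,d^{2\delta}D\,\ell_0^{3/2}}{\varepsilon\sqrt N}.
\]
\item[(b)] Apart from the push-sum iterations, each node runs in expected time $(dN/(\beta\delta))^{O(1/\delta)}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:fast}. The choice $\delta=1/\ln(ed)$ makes $d^{2\delta}$ a constant and gives quasi-polynomial time. The theorem can also be applied step by step to data that arrive online. Then $T$ steps cost $\rho=T\varepsilon^2/2$ and fail with probability at most $T\beta$. This requires $N\rho\gtrsim T\ell_0^3$, a restriction that Theorem~\ref{t:emul} does not have.

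\subsection{Lower Bounds}
Part (a) below shows that the privacy cost of PEPS is optimal up to $O(\ell^2)$ in the stated range. Part (b) is a fully interactive zCDP form of the barrier known from \cite{HLY,KBY}. Both use the standard factorization of public transcripts; see, e.g., \cite{JMNR}.

\begin{theorem}\label{t:low}
Consider any $\rho$-zCDP protocol with finitely many messages and inputs $x_i\in\R^d$.
\begin{itemize}
\item[(a)] Let $d=1$ and $1024<M\le N$. Suppose that for all inputs in $\{0,1\}$ the output of node $1$ is within total variation $1/10$ of $\mathcal N(\bar x,1/M)$. Then $\rho\ge M/(2048N)$.
\item[(b)] Let $\rho>0$, $k=\lceil4N\rho\rceil\le d$ and $R>0$. For every estimator computed from the transcript alone, there is an $x$ of norm $R$ with the following property. When all nodes hold $x$, the error on the first $k$ coordinates has norm at least $R/2$ with probability at least $1/16$.
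\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathsf P$ and $\mathsf P'$ be the transcript laws under two product distributions of the inputs. Let $\mathsf P^{(i)}$ be the law when only node $i$ switches to its second distribution. Given the earlier transcript, the law of a message depends only on the input distribution of its sender. Grouping the terms of the chain rule by sender gives
\begin{equation}\label{add}
\KL(\mathsf P\|\mathsf P')=\sum_i\KL(\mathsf P\|\mathsf P^{(i)}).
\end{equation}

(a) Give node $1$ the input $0$ and make its coins public. Its output is now a function of the transcript, and Definition~\ref{d:dp} still protects the other nodes. Let their inputs be Bernoulli with mean $1/2+\gamma$ under $\mathsf P$ and mean $1/2$ under $\mathsf P'$, where $\gamma=16/\sqrt M<1/2$.

For $i\ge2$, let $\mu_1,\mu_0$ be the densities of $\mathsf P$ given $x_i=1$ and $x_i=0$. By convexity, $\KL(\mu_1\|\mu_0)\le\rho$. Bounding $\KL$ by the $\chi^2$ divergence,
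\begin{align*}
\KL(\mathsf P\|\mathsf P^{(i)})&\le2\gamma^2\int\frac{(\mu_1-\mu_0)^2}{\mu_1+\mu_0}\\
&\le4\gamma^2\int(\sqrt{\mu_1}-\sqrt{\mu_0})^2\le4\gamma^2\rho.
\end{align*}
Under either law, the output is within $2/\sqrt M$ of $\bar x$ with probability at least $0.85$. By Chebyshev's inequality, $\bar x$ is within $2/\sqrt M$ of its expectation with probability at least $15/16$. The two expectations differ by more than $8/\sqrt M$. So the total variation between $\mathsf P$ and $\mathsf P'$ is at least $1/2$. Pinsker's inequality and \eqref{add} give $4N\gamma^2\rho\ge1/2$, which is the claim.

(b) Let all nodes hold $(R/\sqrt k)X$, padded with zeros, where $X$ is uniform on $\{\pm1\}^k$. By \eqref{add}, any two values of $X$ give laws of the transcript $\Pi$ at divergence at most $N\rho$. Hence $I(X;\Pi)\le N\rho$. Put $m_j=\E[X_j\mid\Pi]$. Pinsker's inequality and independence of the $X_j$ yield
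\[
\tfrac12\sum_j\E m_j^2\le\sum_jI(X_j;\Pi)\le N\rho\le k/4.
\]
Every estimator thus has mean squared error at least $\frac{R^2}k\sum_j(1-\E m_j^2)\ge R^2/2$ on these coordinates. Clipping each coordinate to $[-R/\sqrt k,R/\sqrt k]$ can only reduce the error, and it bounds the squared error by $4R^2$. So the squared error is at least $R^2/4$ with probability at least $1/16$, and this holds for some fixed value of $X$.
\end{proof}

In the setting of Remark~\ref{r:M}, the Gaussian error of PEPS on those $k$ coordinates has root-mean-square norm $O(D\ell_0)$, whatever $R$ is. The gap between what the nodes and an outside observer can learn is therefore unbounded.

\subsection{Convergence Guarantee}
With Theorems~\ref{t:priv} and~\ref{t:emul}, it is enough to analyze a synchronized Gaussian recursion and compute its load.

\begin{theorem}\label{t:opt}
Let $\rho\le1$, $N\rho\ge C\ell_0^2$ and $M=cN\rho/\ell_0^2$. There are instances of PEPS that are $\rho$-zCDP against arbitrary replacement of any $F_i$ and have the following guarantees. Under Assumption~\ref{a:opt}, with probability at least $9/10-\beta$, all nodes return the same $s$, and:
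\begin{itemize}
\item[(a)] together with their local parameters $l$,
\[
\Phi(s,l)\le C\zeta\sqrt{\Delta\tr H/M};
\]
\item[(b)] if there are no local parameters and every $\nabla F_i-\nabla F$ is $\chi$-Lipschitz for a public $\chi>0$, then for a second instance
\[
\|\nabla F(s)\|\le C(\Delta\zeta\chi d/M)^{1/3}+C\zeta\sqrt{d/M}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Bounds of the shape (b) are known with a uniform gradient bound in place of $\zeta$ and the smoothness constant of the individual losses in place of $\chi$ \cite{Arora,Lowy}. Our two constants can be taken at most twice as large as those, and they can be arbitrarily smaller. The earlier algorithms are, however, computationally efficient. Dependence on a Hessian trace, as in (a), appears in \cite{MMZ}. We do not claim that either rate is minimax.

\section{Conclusion}
Given a bound on the disagreement, Gaussian noise calibrated to that bound is compatible with node-level privacy of an entire push-sum execution. The privacy cost is $(1+M)/N$ up to a squared logarithm, in every dimension and over every horizon. Three questions remain open: whether the logarithms are needed, whether the multi-step protocol can run in polynomial time, and what can be guaranteed when the disagreement bound must be learned. Our results are theoretical, and we have not optimized the constants or evaluated the protocols experimentally.

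\appendices
\section{Proof of Theorem~\ref{t:fast}}\label{app:fast}
\subsection{A Race with Computable Lists}
We combine one-dimensional races along a binary tree. Powers of Poisson arrival times are used in a similar way in Ruelle's cascades \cite{Ruelle} and in the Poisson private representation \cite{PPR}.

\begin{lemma}\label{l:tree}
Let $d=2^h$ and $\delta\in(0,1]$. There is a race with gain $(1+\delta)^h$ for the densities $\varphi(\cdot-x)$, $x\in\R^d$. For each $x$ and $\eta\in(0,1/2)$, the candidates with gap at most $1$, and their scores, can be computed with failure probability $\eta$ in expected time $(2d/(\delta\eta))^{O(1/\delta)}$.
\end{lemma}

\begin{proof}
\emph{Construction.} Take a complete binary tree whose leaves are the coordinates. At leaf $j$, the candidates are the points $(z,t)$ of an independent one-dimensional Poisson race. Such a candidate has \emph{time} $\tau=t/\varphi(z-x_j)$.

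At an internal vertex, attach an independent unit-rate Poisson process $t_{ab1}<t_{ab2}<\cdots$ to every pair $(a,b)$ of candidates of its two children. The candidate $(a,b,k)$ has mark $(z_a,z_b)$ and time
\[
\tau_{abk}=t_{abk}(\tau_a\tau_b)^{1+\delta}.
\]
We call $a$, $b$ and, recursively, their parts its \emph{constituents}. At the root, the score $-\ln\tau$ has the form in Definition~\ref{d:race} with $P=(1+\delta)^h$.

\emph{Distribution.} Fix $x$, and rank the candidates at each vertex by increasing time. We claim that at every vertex the times are a random multiple of a unit-rate Poisson process. This holds at the leaves. At an internal vertex, condition on the two subtrees. The times are then a superposition of independent Poisson processes with rates $(\tau_a\tau_b)^{-1-\delta}$. The total rate is finite, because the times at each child grow linearly with the rank. So the superposition is a homogeneous Poisson process. Independently of its times, each of its points comes from a pair chosen with probability proportional to the pair's rate. This proves the claim and Definition~\ref{d:race}(a).

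The attached processes are identically distributed and independent of the subtrees below them. Indexing them by the ranks of $a$ and $b$ therefore preserves their joint law. All times, and the ranks of all constituents, then become functions of these processes and the leaf times. They are independent of the leaf displacements $z-x_j$, which are independent standard Gaussians. This proves Definition~\ref{d:race}(b).

\emph{Ranks of constituents.} Fix a rank at the root and a non-root vertex $v$ with parent $v'$. The rank of the constituent at $v'$ depends on the subtree of $v'$ only through the times at $v'$. Hence, given the times at $v$, the constituent at $v$ equals $a$ with probability proportional to $\tau_a^{-1-\delta}$. Its rank exceeds $K$ with probability at most
\begin{equation}\label{rank}
\sum_{j>K}\E(\Gamma_1/\Gamma_j)^{1+\delta}\le\sum_{j>K}2j^{-1-\delta}\le\frac{2K^{-\delta}}\delta.
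\end{equation}
Here we used Jensen's inequality and $\E(\Gamma_1/\Gamma_j)^2=2/(j(j+1))$.

\emph{Computation.} At leaf $j$, inspect the points with $|z-x_j|\le K$ and $t\le2K$, and keep the $K$ earliest. The expected number inspected is $4K^2$. Since $\varphi\le1$, the points kept are the true $K$ earliest except with probability $Ce^{-cK}$. At an internal vertex, form all $(a,b,k)$ with $a,b$ kept and $k\le K$, and again keep the $K$ earliest.

Suppose that all leaves succeed. The index $k$ of a candidate is at most its rank. By induction, a candidate is kept whenever it and all its constituents have rank at most $K$.

The required list has at most $r=\lceil C\ln(2/\eta)\rceil$ members except with probability $\eta/3$. For $K\ge r$, by \eqref{rank}, the first $r$ root candidates are all kept except with probability
\[
4rdK^{-\delta}/\delta+Cde^{-cK}.
\]
Some $K=(2d/(\delta\eta))^{O(1/\delta)}$ makes this at most $2\eta/3$. On success, the kept candidates within $1$ of the best kept score are exactly the required list. The expected work is polynomial in $d$ and $K$.
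\end{proof}

\subsection{Main Proof of Theorem~\ref{t:fast}}
\begin{proof}
Pad the inputs with zeros so that the dimension is a power of two, and discard the added coordinates at the end. Lemma~\ref{l:tree} gives a race with gain $P\le2d^{2\delta}$. For a large absolute constant $C_0$, put
\begin{align*}
\Lambda&=\lceil C_0\ell_0\rceil,&n&=\lceil\Lambda^3/\varepsilon^2\rceil,\\
Q&=\lceil1000N/\beta\rceil,&\sigma_*&=2PD\sqrt\Lambda.
\end{align*}
The hypothesis ensures $n\le N$. Partition the nodes into groups with sizes between $n$ and $2n$. Node $i$ uses $p_i=\varphi(\cdot-x_i/\sigma_*)$.

Each group $U$ is the set of voters in $\Lambda$ independent runs of Algorithm~\ref{alg:vote}, so there are at most $N$ runs in total. A voter concatenates its $\Lambda$ signals and replaces the result by zero if its $L_1$ norm exceeds $10\Lambda$. It then adds Laplace noise of scale $20\Lambda/\varepsilon$ to each coordinate. Any two capped signals are at $L_1$ distance at most $20\Lambda$, so the protocol is $\varepsilon$-DP. The groups use disjoint blocks of coordinates in a single call. Every node decodes every run, obtaining marks $z_{U,j}$, and outputs
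\begin{equation}\label{out}
\sigma_*\sum_U\frac{|U|}{N\Lambda}\sum_{j=1}^\Lambda z_{U,j}.
\end{equation}

Let $\bar x_U$ be the mean of group $U$, and take $q=\varphi(\cdot-\bar x_U/\sigma_*)$. The voters' average of $\ln p_i-\ln q$ is constant. For every node $i$ we have $\|x_i-\bar x_U\|\le2D$. So under both $p_i$ and $q$, the variable $P\ln(p_i/q)$ is Gaussian with variance at most $1/\Lambda$ and mean at most $1/(2\Lambda)$ in absolute value. Lemma~\ref{l:vote} applies with $\nu\le2e^{-c\Lambda}$.

By a Chernoff bound, a coordinate of a group's average noise reaches $1/5$ in absolute value with probability at most $2e^{-cn\varepsilon^2/\Lambda^2}\le2e^{-c\Lambda}$. The $\Lambda$ variables $G$ of a group have mean $e^2$, so their sum exceeds $10\Lambda$ with probability at most $e^{-c\Lambda}$. Compute each list with $\eta=\beta/(4N^2)$. With exact averages, the total failure probability is then at most
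\[
\beta/4+\beta/18+CN(N+Q)e^{-c\Lambda}\le\beta/2.
\]

Push-sum errors are handled as in Step 3 of the proof of Theorem~\ref{t:emul}. Except with probability $N\Lambda Qe^{-\Lambda}\le\beta/4$, all released coordinates are at most $30\Lambda^2/\varepsilon$ in absolute value. The difference of two coordinates of a group average has conditional density at most $N$. Hence computing the group averages to accuracy $\beta/(8N^2Q^2)$ changes no winner, except with probability $\beta/4$.

On success, every node has $z_{U,j}=z^*_{U,j}$. These vectors are independent, since the runs use independent races, labels and noise. Their laws are $\mathcal N(\bar x_U/\sigma_*,I)$. Evaluated at the $z^*_{U,j}$, expression \eqref{out} is Gaussian with mean $\bar x$ and covariance $\sigma^2I$, where
\[
\sigma^2=\frac{\sigma_*^2}{N^2\Lambda}\sum_U|U|^2\le\frac{8P^2D^2n}N\le\frac{16P^2D^2\Lambda^3}{N\varepsilon^2}.
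\]
This proves (a). Each node computes at most $N$ lists, so Lemma~\ref{l:tree} gives (b).
\end{proof}

\section{Proof of Theorem~\ref{t:opt}}\label{app:opt}
\begin{proof}
In each part we give an ideal process of load $M$ and bound the expected error at a public uniform index in $\{0,\dots,T-1\}$. Markov's inequality, Theorems~\ref{t:priv} and~\ref{t:emul}, and Remark~\ref{r:M} then give the claim.

(a) Let $\gamma\le1/L$. Along a history, node $i$ starts from $l_i^{(0)}=0$ and computes
\[
l_i^{(t+1)}=l_i^{(t)}-\gamma\nabla_lF_i(s^{(t)},l_i^{(t)}).
\]
Its rule is $f_i^{(t)}=-\gamma\nabla_sF_i(s^{(t)},l_i^{(t+1)})$. These are the updates of PartPSP \cite{ZXC} without clipping. Assumption~\ref{a:dis} holds with $D_t=\gamma\zeta$, and we take $\sigma_t^2=\sigma^2=T\gamma^2\zeta^2/M$.

The local step lowers $F_i$ by at least $\frac\gamma2\|\nabla_lF_i(s^{(t)},l_i^{(t)})\|^2$, and it at most doubles the norm of this gradient. By Assumption~\ref{a:opt}(c), the shared step lowers $F$ in conditional expectation by at least
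\[
\tfrac\gamma2\|\nabla_sF(s^{(t)},l^{(t+1)})\|^2-\tfrac12\sigma^2\tr H.
\]
Summing over $t$ and writing $\tau=\gamma T$, we obtain
\[
\frac1T\sum_{t<T}\E\,\Phi(s^{(t)},l^{(t+1)})\le\frac{8\Delta}\tau+\frac{4\tau\zeta^2\tr H}M.
\]
Choose $\tau=\sqrt{\Delta M/(\zeta^2\tr H)}$ and any integer $T\ge L\tau$. The right side becomes $12\zeta\sqrt{\Delta\tr H/M}$.

(b) We use the recursive gradient estimate of \cite{STORM} with normalized steps. The state of the ideal process is now the estimate $v$. The iterates
\[
s^{(0)}=0,\qquad s^{(t+1)}=s^{(t)}-\gamma v^{(t)}/\|v^{(t)}\|
\]
are functions of its history, with no move if $v^{(t)}=0$. An initial step produces $v^{(0)}=\nabla F(0)+\sigma'g$, with disagreement at most $\zeta$. For $a=\chi\gamma/\zeta\le1$, each of the next $T$ steps is
\[
v^{(t+1)}=\nabla F(s^{(t+1)})+(1-a)(v^{(t)}-\nabla F(s^{(t)}))+\sigma g^{(t)}.
\]
The corresponding rule of node $i$ is
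\[
-av^{(t)}+\nabla F_i(s^{(t+1)})-(1-a)\nabla F_i(s^{(t)}),
\]
whose disagreement is at most $\chi\gamma+a\zeta=2\chi\gamma$. Thus $\sigma'^2=2\zeta^2/M$ and $\sigma^2=8T\chi^2\gamma^2/M$ give load $M$.

The error $e^{(t)}=v^{(t)}-\nabla F(s^{(t)})$ satisfies $e^{(t+1)}=(1-a)e^{(t)}+\sigma g^{(t)}$. With $\tau=\gamma T$, it follows that
\[
\E\|e^{(t)}\|^2\le d\sigma'^2+d\sigma^2/a=(2\zeta^2+8\tau\zeta\chi)d/M.
\]
Assumption~\ref{a:opt}(c) gives
\[
F(s^{(t+1)})\le F(s^{(t)})-\gamma\|\nabla F(s^{(t)})\|+2\gamma\|e^{(t)}\|+\tfrac{L\gamma^2}2.
\]
Summing over $t$, the average of $\E\|\nabla F(s^{(t)})\|$ is at most
\[
\frac\Delta\tau+2\sqrt{\frac{(2\zeta^2+8\tau\zeta\chi)d}M}+\frac{L\gamma}2.
\]
Choose $\tau=(\Delta^2M/(\zeta\chi d))^{1/3}$. Then take $T$ so large that $a\le1$ and $L\gamma\le\Delta/\tau$, which leaves the load unchanged. This gives the stated bound.
\end{proof}

\end{document}
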